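# Doubly exponential growth of the firing rate in excitatory-inhibitory NNLIF networks with delay and refractory periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Network of Noisy Leaky Integrate and Fire (NNLIF) model, transmission delays rule out blow-up in finite time, and a refractory state bounds the time averages of the firing rate. We ask how large the firing rate itself can become. We consider the excitatory-inhibitory system studied by Cáceres and Schneider, with constant diffusion coefficients and positive delays. If neurons leave the refractory state at a constant rate, the firing rates grow at most exponentially. If the refractory periods have fixed lengths, the firing rates are bounded by $\exp(Ce^{\kappa t})$, where
$$e^{-\kappa D}+\tfrac12e^{-\kappa\max(D,\tau_E)}=1,$$
$D$ is the delay between excitatory neurons and $\tau_E$ is their refractory period. Our main result is that this bound is sharp, including the value of $\kappa$, when $\tau_E/D$ is an integer at least $4$. For every $\kappa'<\kappa$ we construct a network with equal delays and weak inhibition, and a solution whose excitatory firing rate satisfies $N_E(nD)\ge\exp(e^{\kappa'nD})$ for all $n\ge0$.

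*2020 Mathematics Subject Classification.* 35K60, 35Q84, 35Q92, 60J65, 92B20.

*Key words and phrases.* Leaky integrate and fire models; transmission delay; refractory states; infinite-time blow-up; synchronization.

## 1 Introduction

The NNLIF model describes a large network of spiking neurons by Fokker-Planck equations coupled through their boundary fluxes, the firing rates [1, 2]. With instantaneous excitation these rates can blow up in finite time [4], even in the presence of a refractory state [5].

Cáceres and Schneider [7] studied the model with two populations, refractory states and four transmission delays. They showed that blow-up can still occur if the delay between excitatory neurons vanishes. When this delay is positive, their simulations approach a steady or periodic state. They also compared two refractory laws, a period of fixed length [1] and recovery at a constant rate [5]. The two laws have the same steady states and gave nearly identical numerical solutions.

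Global existence with delay was proved for one population in [11] and [6]. These results bound the firing rate on bounded time intervals. Uniform bounds are known for an inhibitory population without delay [9]. For an inhibitory population with delay, bounds on each delay interval, uniform in the size of the delay, are obtained in [17]. In strongly excitatory networks without a refractory state the firing rate can diverge as $t\to\infty$, and adding a refractory period is the usual remedy [3, 10]. The linear theory with a fixed refractory period is developed in [13]. Solutions with infinitely many blow-ups are constructed in [18] for a related model with instantaneous transmission. We know of no earlier sharp growth bound for the delayed model, and of no earlier example of faster than exponential growth.

This paper determines how much control delay and refractoriness give together, for constant diffusion coefficients. With recovery at a constant rate, the firing rates grow at most exponentially. With a fixed refractory period, they grow at most doubly exponentially (Theorem 2.2). When $\tau_E=qD$ for an integer $q\ge4$, suitable networks have solutions that do grow doubly exponentially, with an exponent arbitrarily close to that of the upper bound (Theorem 3.1). So the absence of blow-up cannot be improved to boundedness, or even to an exponential bound, and the two refractory laws can lead to very different dynamics.

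The mechanism is a resonance. The excitatory population splits into $q$ groups that fire in turn, one volley every $D$ units of time. The neurons of volley $n-q$ recover just as the spikes of volley $n-1$ arrive. If volley $n$ lasts a time $w_n$, these neurons have diffused over a distance of only $\sqrt{w_{n-q}}$ when they are pushed through the threshold at speed $1/w_{n-1}$. This suggests
$$w_n\approx w_{n-1}\sqrt{w_{n-q}},$$
which gives the exponent $\kappa$. That a volley can sharpen as it is transmitted is familiar from synfire chains [12]. Here the sharpening factor itself diverges.

There are two obstacles. First, the leading edge of the incoming volley would smear out the neurons as they recover. We use a weak inhibitory population to cancel this edge. Second, every volley loses its last neurons and is replenished by poorly synchronized ones. We control this exchange by a renewal equation, and follow the newcomers through many cycles to reach the sharp exponent.

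The model is described below. Section 2 proves the upper bounds, Section 3 contains the construction, and Section 4 lists some open problems.

### 1.1 The model

For $\alpha=E,I$, let $\rho_\alpha(v,t)$ be the density of neurons with voltage $v\le V_F$, let $R_\alpha$ be the refractory fraction, and let $N_\alpha$ be the firing rate. With reset potential $V_R<V_F$ and constant diffusions $a_\alpha>0$, the system of [7] is
$$
\begin{cases}
\partial_t\rho_\alpha+\partial_v[(-v+\mu_\alpha(t))\rho_\alpha]-a_\alpha\partial_v^2\rho_\alpha=M_\alpha(t)\,\delta(v-V_R),\\
R_\alpha'=N_\alpha-M_\alpha,\qquad N_\alpha=-a_\alpha\partial_v\rho_\alpha(V_F,t),\qquad \rho_\alpha(V_F,t)=0,\\
\mu_\alpha(t)=b_E^\alpha N_E(t-D_E^\alpha)-b_I^\alpha N_I(t-D_I^\alpha)+(b_E^\alpha-b_E^E)\nu_{E,ext}.
\end{cases}\tag{1.1}
$$
The connectivities $b_i^\alpha$, the delays $D_i^\alpha$ and the refractory periods $\tau_\alpha$ are positive throughout. The two refractory laws are
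$$M_\alpha(t)=N_\alpha(t-\tau_\alpha)\tag{1.2}$$
and
$$M_\alpha(t)=R_\alpha(t)/\tau_\alpha.\tag{1.3}$$

From now on densities are written in terms of the distance $x=V_F-v$ to the threshold, and $\Delta=V_F-V_R$. We omit $\alpha$ when no confusion is possible. Between its *release* at $x=\Delta$ and its next firing, a neuron is *active* and obeys
$$dx=(V_F-x-\mu(t))\,dt+\sqrt{2a}\,dB.$$
Let $p(s,y;t,x)$ be the transition density of this process killed at $0$, and let $f(s,y;t)=a\,\partial_xp(s,y;t,0)$ be the density of its firing time.

**Definition 1.1.** Initial data are *admissible* if $0\le\rho_\alpha(x,0)\le Cx$, $R_\alpha(0)\ge0$, $\int\rho_\alpha(x,0)\,dx+R_\alpha(0)=1$, and $N_\alpha$ is nonnegative and bounded for $t\le0$. For (1.2) we also require $R_\alpha(0)=\int_{-\tau_\alpha}^0N_\alpha$. A *solution* has locally bounded firing rates, and satisfies the equations for $R_\alpha$ and, for $0\le s<t$, the Duhamel formulas
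$$
\begin{aligned}
\rho(x,t)&=\int_0^\infty p(s,y;t,x)\rho(y,s)\,dy+\int_s^tp(u,\Delta;t,x)M(u)\,du,\\
N(t)&=\int_0^\infty f(s,y;t)\rho(y,s)\,dy+\int_s^tf(u,\Delta;t)M(u)\,du.
\end{aligned}\tag{1.4}
$$

Such solutions conserve mass and are weak solutions in the sense of [7]. For given inputs, (1.4) describes independent neurons, so we may split a population into groups and speak of their masses.

We use the standard theory of parabolic equations with bounded measurable drift [16]: the maximum principle, Harnack's inequality, Hopf's lemma, and continuity of $\partial_x\rho$ up to $x=0$. In particular, $N$ is continuous for $t>0$.

## 2 Upper bounds for the firing rates

We use the change of variables of [8]. Given an origin of time, put
$$\xi=e^sx+A(s),\qquad A'(s)=e^s(\mu(s)-V_F),\qquad\theta=ae^{2s}.\tag{2.1}$$
In the clock $\theta$, the position $\xi$ of an active neuron is a standard Brownian motion. The neuron fires when it meets the *front* $A$, and it is released on the curve $e^s\Delta+A(s)$. We write $\varphi_T$ for the centered Gaussian density of variance $T$.

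The first lemma is the classical comparison with a straight boundary (see [15]). It needs only an upper bound on the input.

**Lemma 2.1.** *Fix $0<h_0\le h_1$. Suppose that $0<h=t-s\le h_1$ and that $\mu\le r$ on $[s,t]$, where $r\ge1$. Then*
$$f(s,y;t)\le C\Big(\frac r{\sqrt h}+\frac1h\Big)\exp\Big(-\frac{(y-Crh)_+^2}{Ch}\Big),\tag{2.2}$$
$$f(s,\Delta;t)\le Cr\min(h^{-1/2},r^{1/2}).\tag{2.3}$$
*If $r=1$, and either $y=\Delta$ or $h\ge h_0$, then*
$$f(s,y;t)\le C,\qquad p(s,y;t,x)\le Ch^{-1/2}\min(x,1).\tag{2.4}$$
*The constants depend only on $a,V_R,V_F,h_0,h_1$.*

**Proof.** Take $s$ as the origin in (2.1), with $A(s)=0$. Put $T=a(e^{2h}-1)$ and $d=y-A(t)\ge y-Crh$. As a function of $\theta$, the front has slope at most $r'=Cr$. It therefore lies above the line of slope $r'$ through its final point, and killing on this line instead increases the density. With $w=e^hx$, the formula for a Brownian bridge to avoid a line gives
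$$p\le e^h\varphi_T(w-d)\big(1-e^{-2w(d+r'T)/T}\big)\le C\varphi_T(w-d)\min\{1,\,x(r+|d|/T)\}.$$
Dividing by $x$ and letting $x\to0$ gives (2.2).

Let $y=\Delta$. If $Crh\le\Delta/2$, then (2.2) gives $f\le Cr$. Otherwise $1/h$ is at most a constant times $r$. In both cases (2.3) follows.

Finally, (2.4) follows from the displayed bound. When $y=\Delta$ and both $h$ and $x$ are small, we use $|w-d|\ge\Delta/2$. ∎

**Theorem 2.2.** *Consider (1.1) with constant diffusions and positive delays. Put $D=D_E^E$, and let $\kappa>0$ solve*
$$e^{-\kappa D}+\tfrac12e^{-\kappa\max(D,\tau_E)}=1.\tag{2.5}$$
*For all admissible data there is a unique global solution. There is a constant $C$, depending on the parameters and the data, such that for all $t\ge0$:*

1. *with the law (1.2), $N_E(t)+N_I(t)\le\exp(Ce^{\kappa t})$;*
2. *with the law (1.3), $N_E(t)+N_I(t)\le Ce^{Ct}$.*

**Proof.** On a time step shorter than all delays and refractory periods, the inputs are known. For (1.2) the source is also known, and (1.4) defines the solution. For (1.3), (1.4) and the equation for $R_\alpha$ form a linear Volterra equation, whose kernel is bounded by (2.3). The rates are bounded on each step by (2.2), (2.3) and $\rho(x,0)\le Cx$. This gives existence and uniqueness.

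Let $\mathcal N(t)=1+\sup_{s\le t}N_E(s)$. Since $R_\alpha\le1$, both laws give $\int_{t-1}^tM_\alpha\le C$. For $t\ge1$, apply (1.4) from time $t-1$, and Lemma 2.1 with $r=C\mathcal N(t-D)$:
$$N_E(t)\le Cr\Big(1+\min\Big\{\sqrt r,\ \int_{t-1}^t\frac{M_E(u)}{\sqrt{t-u}}\,du\Big\}\Big).$$
In the same way $N_I(t)\le C\mathcal N(t)^{3/2}$, so it suffices to bound $\mathcal N$.

For (1.3) we have $M_E\le1/\tau_E$. Hence $\mathcal N(t)\le C\mathcal N(t-D)$, which proves the second claim.

For (1.2), split the integral at $t-u=1/\mathcal N(t-\tau_E)$. This bounds it by $C\mathcal N(t-\tau_E)^{1/2}$. With $\bar\tau=\max(D,\tau_E)$ we obtain
$$\mathcal N(t)\le C\,\mathcal N(t-D)\,\mathcal N(t-\bar\tau)^{1/2}.$$
Thus $g=\log(C^2\mathcal N)$ satisfies $g(t)\le g(t-D)+\frac12g(t-\bar\tau)$. Induction over steps of length $D$ and (2.5) give $g(t)\le C'e^{\kappa t}$. ∎

## 3 Solutions with doubly exponential growth

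We consider networks in which both populations receive the same input:
$$a_E=a_I=a,\qquad b_E^E=b_E^I=b_E,\qquad b_I^E=b_I^I=b_I,\qquad D_i^\alpha=D.\tag{3.1}$$

**Theorem 3.1.** *Let $a>0$, $V_R<V_F$, $0<\tau_I<D$, and $\tau_E=qD$ with an integer $q\ge4$. Let $\kappa$ be given by (2.5), and let $0<\kappa'<\kappa$. There are $b_E,b_I>0$ and admissible data such that the solution of (1.1), (1.2), (3.1) satisfies*
$$N_E(nD)\ge\exp\big(e^{\kappa'nD}\big)\qquad\text{for all integers }n\ge0.$$
*The pair $(b_E,b_I)$ can be taken arbitrarily close to $(q(V_F-V_R),0)$.*

Together with Theorem 2.2, this shows that for these values of $a,V_R,V_F,D,\tau_E,\tau_I$,
$$\sup\ \limsup_{t\to\infty}\frac{\log\log(3+N_E(t))}{t}=\kappa,$$
where the supremum is over connectivities and admissible data. The proof occupies the rest of this section.

### 3.1 Lower bounds for the firing time density

We shall know only a lower bound for the speed of the front. The next lemma compares fluxes with a common quantity $S$, so that no upper bound is needed. We use Harris's inequality [14]: increasing events of independent variables are positively correlated. Applied to increments, it extends by approximation to increasing events of a Brownian path.

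**Lemma 3.2.** *Consider standard Brownian motion killed on a Lipschitz front $A$, with $A\le A(\theta_1)$ on $[\theta_0,\theta_1]$. Let $H$ be the bounded solution of $\partial_\theta H=\frac12\partial_\xi^2H$ above the front, equal to $1$ at time $\theta_0$ and to $0$ on the front. Let $S=\frac12\partial_\xi H(A(\theta_1),\theta_1)$ be its final flux.*

1. *If $A(\theta_1)-A(\theta_1-u)\ge\min(ru,\eta)$ for $0\le u\le\theta_1-\theta_0$, where $r>0$ and $\eta\ge\sqrt{\theta_1-\theta_0}$, then $S\ge r/2$.*
2. *Suppose that a particle starts at time $\theta_1-T\ge\theta_0$ from a point $y\le A(\theta_1)+\sqrt T$, and survives until $\theta_1$ with probability at least $\gamma>0$. Then its killing time has density at least $c_\gamma S/\sqrt T$ at $\theta_1$, where $c_\gamma>0$ depends only on $\gamma$.*

**Proof.** Normalize $A(\theta_1)=0$. By time reversal,
$$H(\xi,\theta)=\mathbb P\big(\xi+B_u>A(\theta-u)\ \text{for }0\le u\le\theta-\theta_0\big).\tag{3.2}$$

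For the first claim, the event $\{\xi+B_u+ru>0\text{ for all }u\ge0\}$ has probability $1-e^{-2r\xi}$. The event $\{B_u>-\eta\text{ for }u\le\theta_1-\theta_0\}$ has probability at least $1/2$. Harris's inequality gives $H(\xi,\theta_1)\ge\frac12(1-e^{-2r\xi})$, hence $S\ge r/2$.

For the second claim, rescale so that the particle runs during $[0,1]$. The assumptions give $-C_\gamma\le y\le1$. Its surviving density is
$$k(\xi,u)=\varphi_u(\xi-y)\,\pi(\xi,u),$$
where $\pi$, the survival probability of a Brownian bridge, is nondecreasing in $\xi$.

Choose $\Lambda=\Lambda(\gamma)>1$ with $\mathbb P(1+B_1>\Lambda)\le\gamma/2$. Then
$$\gamma\le\int k(\xi,u)\,d\xi\le\pi(\Lambda,u)+\gamma/2,$$
so $k(\Lambda,u)\ge c_\gamma$ for $1/2\le u\le1$. For $0<\xi<\Lambda$, stop the martingale $k(\xi+B_u,1-u)$ at the front, at the level $\Lambda$, or at time $1/2$. We obtain
$$k(\xi,1)\ge c_\gamma\,\mathbb P\Big(\xi+B_u>A(1-u)\text{ for }u\le\tfrac12,\ \ \max_{u\le1/2}B_u\ge\Lambda\Big)\ge c_\gamma'H(\xi,1),$$
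by Harris's inequality and (3.2). Divide by $2\xi$ and let $\xi\to0$. ∎

### 3.2 The induction hypothesis and the initial data

Rescale the voltage so that $\Delta=1$. Until the end of the proof, we write $\rho_\alpha,N_\alpha$ for $b_\alpha\rho_\alpha,b_\alpha N_\alpha$. The common input is then
$$\mu(t)=N_E(t-D)-N_I(t-D),$$
and $b_E,b_I$ appear only as the total masses of the two populations. We shall define them from the solution we construct.

**Parameters.** Put $z=e^{\kappa'D}$. Since $\kappa'<\kappa$, we can fix an integer $j\ge1$ such that
$$\zeta:=z^{-1}+\tfrac12z^{-q}-1-\tfrac1{j+1}>0.$$
A constant $K$ will be fixed after Lemma 3.4. We then take $\beta$ small, and finally $L$ large in terms of $\beta$. Constants $C,c$ are independent of $K,\beta,L,n$. The symbols $O$ and $o$ refer to $\beta\to0$. They may depend on $K$ and $j$, but are uniform in $n$ and $L$. Set
$$\eta=\beta^2,\qquad\varepsilon=\beta^6,\qquad n_0=\lceil1/\beta\rceil,\qquad m_i=2-2\cdot3^{-i},$$
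$$r_n=\exp(Lz^n),\qquad\ell_{n,0}=2\varepsilon,\qquad\ell_{n,i}=r_n^{-i/(j+1)}\quad(1\le i\le j+1).$$
We require $\ell_{n,1}\le\varepsilon$ for all $n\ge-n_0-q$. The choice of $j$ gives
$$\sqrt{\ell_{n-q,i}}\big/r_{n-1}\le r_n^{-\zeta}\,\ell_{n,i+1}\qquad(0\le i\le j).\tag{3.3}$$

**The hypothesis.** Divide time into *windows* $W_n=[nD-\varepsilon,nD+\beta]$ and *gaps* $G_n=(nD+\beta,(n+1)D-\varepsilon)$. In $W_n$ we use the local time $s=t-nD$, and put
$$X_n(s)=\int_{-\varepsilon}^sN_E(nD+u)\,du,\qquad Y_n(s)=\int_{-\varepsilon}^sN_I(nD+u)\,du,\qquad Z_n=X_n-Y_n.$$
We write $\bar X_n=X_n(\beta)$ and $\bar Y_n=Y_n(\beta)$, and set $X_n(s)=0$ for $s<-\varepsilon$. In $W_n$ the input is $Z_{n-1}'$, and excitatory neurons are released at rate $X_{n-q}'$.

The hypothesis $(H_n)$ asserts that there is an interval $J_n=[s_n,s_n']\subset J_{n-1}$ with the following properties. By convention, $J_n=[-\varepsilon,\varepsilon]$ for $n\le-n_0-q$.

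- **(H1)** $K\beta/2\le\bar Y_n\le2K\beta$ and $\bar X_n-X_n(s_n)\le2\beta$.
- **(H2)** $s_n$ and $s_n'$ are the first times at which $Z_n$ equals $1-\eta$ and $1+\eta$, and $Z_n'\ge r_n$ on $J_n$.
- **(H3)** $X_n(s_{n-1})\le1/4$; $\;Z_n'\le0$ on $[-\varepsilon,s_{n-2}]$; and $|Z_n'|\le1$ on $[-\varepsilon,s_{n-3}]$.
- **(H4)** $X_n(s_n-\ell_{n,i})\le m_i\beta$ for $0\le i\le j$.
- **(H5)** $N_E(t)+N_I(t)\le\beta^{1/3}(t-nD-\beta)^{-1/2}$ in $G_n$.

Property (H2) contains the growth we seek. Property (H3) says that the leading edge of a volley is quiet, and (H4) bounds the mass of its poorly synchronized neurons.

**The data.** For $-n_0-q<n\le0$, we prescribe the rates in $W_n$ successively. Choose two adjacent intervals in the interior of $J_{n-1}$, each of length at most $1/(2r_n)$. Let $Y_n$ increase linearly from $0$ to $K\beta$ on the first. Let $X_n$ increase linearly from $0$ to $1+(K+1)\beta$ on the second. Both are constant elsewhere. Then (H1)–(H4) hold.

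Start at time $-n_0D+\beta$ with $\rho_E=\rho_I=0$, and with past rates equal to zero outside the prescribed windows. Solve forward in time with one modification: in the windows $W_n$ with $n\le0$, neurons that reach the threshold are discarded, and the prescribed ones enter the refractory state instead.

After $W_0$ there is no modification. We define $b_E,b_I$ as the total masses, active and refractory, at the end of $W_0$. They are conserved from then on.

Property (H5) is trivial for $n<-n_0$. It holds for $n=-n_0$ by (2.4), because in that gap the input vanishes and the released mass is $O(\beta)$.

*From now on we fix $n>-n_0$ and assume $(H_m)$ for $-n_0-q<m<n$.* We must prove (H5) for $n$, and also (H1)–(H4) if $n\ge1$.

**First consequences.** In each gap up to $G_n$, (H5) gives
$$\int_u^t|\mu|\le2\beta^{1/3}\sqrt{t-u}.\tag{3.4}$$

In a window $W_m$ with $-n_0<m\le n$, use (2.1) in local time, with $A(-\varepsilon)=0$. By (H1) and (H2), $\bar X_{m-1}=1+O(\beta)$. Hence
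$$A=Z_{m-1}+O(\varepsilon)\quad\text{on }[-\varepsilon,\varepsilon].\tag{3.5}$$
Moreover, the total decrease of $A$ in the window is $O(\beta)$, and so is its total variation after $s_{m-1}'$.

A neuron belongs to *cohort* $m$ from its firing in $W_m$ until it next reaches the threshold during a window. Firings in gaps do not change its cohort. We call an excitatory neuron of cohort $m$ *early*, *middle* or *late* according as it fired before, during or after $J_m$. It is released at the same local time in $W_{m+q}$. By (H1), the middle and late neurons together have mass at most $2\beta$.

Consider an early neuron of cohort $m-q$, released in $W_m$. Since $q\ge4$, we have $s_{m-q}\le s_{m-4}$. By (H3) for $m-1$, the neuron starts from $\xi=1+O(\varepsilon)$. Its fluctuations up to time $\varepsilon$ have size $\sqrt\varepsilon=\beta\eta$. So (H2) and (3.5) give
$$\mathbb P(\text{it does not fire during }J_{m-1})\le Ce^{-c/\beta^2}.\tag{3.6}$$

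### 3.3 The neurons outside the volleys

Define an *ideal neuron* of type $\alpha$ as follows. It has refractory period $\tau_\alpha$ and fires at time $0$. Its only input is a voltage jump $+1$ at each time $kD$, $k\ge1$. If it is released exactly at a jump time, it misses that jump. Let $\mathcal T_\alpha\ge1$ be the index of the first jump that makes it fire, and put $P_k^\alpha=\mathbb P(\mathcal T_\alpha>k)$. In particular, $P_k^E=1$ for $k\le q$.

**Lemma 3.3.** *Let $m+k\le n$. A neuron of cohort $m$ still belongs to it at the end of $W_{m+k}$ with probability at most $Ce^{-ck}$. For fixed $k$, this probability is $P_k^I+o(1)$ for an inhibitory neuron and $P_k^E+o(1)$ for a late excitatory neuron. These estimates are uniform in $m$ and in the firing time.*

**Proof.** A neuron released in a gap has probability at least $c$ of staying active until the next window and entering it at distance $x\le1$. Indeed, if the remaining time $h$ is small, the noise $\sqrt h$ dominates both the leak and the input (3.4). If $h$ is bounded below, the unforced path has probability at least $c$ of staying above $1/4$ and ending below $3/4$, and the input displaces it by $o(1)$. From $x\le1$, the neuron fires in the window with probability $1-o(1)$, by (H2) and (3.5).

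A neuron released in a window fires within time $(D-\tau_I)/2$ with probability at least $c$, since the negative input in this time is $o(1)$. This firing either lies in the window or is followed by a release in a gap.

Thus, after any release, the neuron leaves its cohort within two firings with probability at least $c$. The time from a release to the next firing also has a uniform exponential tail. To see this, note that the negative input per period is at most $1$, so the voltage dominates an Ornstein-Uhlenbeck process minus a constant. The strong Markov property now gives the bound $Ce^{-ck}$.

For the second claim, take any sequence $\beta\to0$, with any choice of cohorts and firing times, and shift time by $mD$. Drive the neuron and the ideal neuron by the same Brownian motion. The windows shrink to the jump times, and the input in the gaps tends to zero in $L^1$. In each window the accumulated input stays between $-O(\beta)$ and $1+O(\beta)$, and ends at $1+O(\beta)$. A late neuron receives only $O(\beta)$ in the window of its first release, since $s_m'\ge s_{m+q-1}'$.

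Almost surely, the ideal neuron has the following properties up to time $\min(k,\mathcal T_\alpha)D$:

- it is not exactly at threshold just before or just after a jump;
- it is not released at a jump time, except at the first excitatory release;
- whenever it diffuses to the threshold, its freely continued path immediately crosses it.

On this event the finitely many successive firing times converge. For small $\beta$, a firing lies in a window exactly when the corresponding ideal firing is caused by a jump. The probabilities therefore converge along every such sequence, which proves the claim. ∎

Sum over cohorts, using (H1), Lemma 3.3 and (3.6). At the end of each window up to $W_n$,
$$
\begin{gathered}
\text{the inhibitory mass is at most }CK\beta,\\
\text{the excitatory mass outside the last }q\text{ cohorts is at most }C\beta.
\end{gathered}\tag{3.7}
$$
For the early neurons we have used $\sum_k\min(e^{-c/\beta^2},e^{-ck})=o(\beta)$. Note that the last $q$ excitatory cohorts are refractory throughout the following gap.

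**Lemma 3.4.** *Property (H5) holds for $n$. Moreover, there are $C_0,c_0>0$, independent of $K$, such that at the start of each window $W_m$ with $-n_0<m\le n$,*
$$\rho_E\le C_0\beta\min(x,1),\qquad\rho_I\le C_0K\beta,\qquad\rho_I\ge c_0K\beta x\ \text{ for }x\le1.\tag{3.8}$$
*During $W_m$, inhibitory neurons are released at rate $O(\beta)$.*

**Proof.** Let $t_0=\frac14\min(\tau_I,D-\tau_I)$. In a gap $G_i$ we have $|\mu|\le1$ after time $iD+t_0$. Apply (1.4) from that time. By (2.4) and (3.7),
$$N_E\le C\beta,\qquad N_I\le CK\beta\qquad\text{in }G_i\text{ after time }iD+2t_0.$$
Shifting by the refractory periods, we get $M_E\le C\beta$ on $[mD-t_0,mD-\varepsilon)$ and $M_I\le CK\beta$ on $[mD-t_0,mD+\beta]$. The upper bounds in (3.8) follow from (1.4), started at $mD-t_0$, and (2.4).

The inhibitory cohort $m-1$ has mass at least $K\beta/2$. It is released after $(m-1)D+t_0$, and at least $t_0$ before $W_m$. During this time $|\mu|\le1$. Harnack's inequality and Hopf's lemma give $p(u,1;mD-\varepsilon,x)\ge cx$ for $x\le1$, uniformly in the release time $u$. This proves the lower bound.

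We turn to (H5). By (3.6), (3.7) and (H1), the neurons that are active at some time between $nD+\beta/2$ and the end of $G_n$ have mass $O(\beta)$. Each is released a bounded number of times in this interval, and $\int|\mu|=o(1)$ there. Apply (1.4) from $nD+\beta/2$, bounding $p$ by the free Gaussian kernel. For $t\in G_n$ and $x\le1/2$, this kernel is at most $C/\sqrt\beta$ in the first term and at most $C$ in the source term. Hence
$$\rho_\alpha(x,t)=O(\sqrt\beta)\qquad(x\le1/2,\ t\in G_n).$$

Now let $t\in G_n$ and $h=(t-nD-\beta)/2$. On $[t-h,t]$ we may use (2.2) with $r=Ch^{-1/2}$. It gives
$$f(t-h,y;t)\le Ch^{-1}e^{-y^2/(Ch)},\qquad f(u,1;t)\le Ch^{-1/2}\quad(t-h\le u<t).$$
Therefore $N_\alpha(t)=O(\sqrt\beta)\,h^{-1/2}$, which implies (H5). ∎

We now fix
$$K=4C_0/c_0.$$
The induction step is complete if $n\le0$, so we assume $n\ge1$ from here on. In $W_n$, "early neuron" will mean an early neuron of cohort $n-q$. Let $\Sigma(s)$ be the mass of those that have not fired again by local time $s$.

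The next lemma improves the rough bounds (H1) to precise ones. Its errors do not accumulate with $n$, because they are derived afresh from conservation of mass.

**Lemma 3.5.** *We have $\bar Y_n=K\beta+o(\beta)$ and $\bar X_n=1+(K+1)\beta+o(\beta)$. The early neurons have mass $1+K\beta+o(\beta)$. For $s\in J_{n-1}$,*
$$X_n(s)=\bar X_n-\Sigma(s)+o(\beta),\qquad Z_n(s)=1+\beta-\Sigma(s)+o(\beta).\tag{3.9}$$

**Proof.** Let $1\le m\le n$, and consider the neurons active at the start of $W_m$. With probability $1-o(1)$, those at $x\le1-\beta^{1/4}$ fire before $s_{m-1}$, and those at $x\ge1+\beta^{1/4}$ do not fire in the window. The others have mass $O(\beta^{5/4})$ by (3.8). So only a mass $o(\beta)$ of these neurons fires in $W_m$ after $s_{m-1}$. The inhibitory mass released during $W_m$ is $O(\beta^2)$. Thus
$$\bar Y_m-Y_m(s_{m-1})=o(\beta)\quad(1\le m\le n),\qquad\bar Y_m-Y_m(s_m)=o(\beta)\quad(m<n).\tag{3.10}$$
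For $m\le0$ the second statement holds by construction.

Next, convolution with $(P_k^\alpha)_{k\ge0}$ has a summable inverse supported on $k\ge0$. Indeed, $\hat P(\omega)=\sum_kP_k^\alpha\omega^k$ has radius of convergence greater than $1$, by Lemma 3.3, and
$$(1-\omega)\hat P(\omega)=1-\mathbb E\,\omega^{\mathcal T_\alpha}.$$
The variable $\mathcal T_I$ takes the values $1,2$ with positive probability, and $\mathcal T_E$ takes the values $q+1,q+2$ with positive probability. Since also $\hat P(1)>0$, the function $\hat P$ has no zero in the closed unit disc. So $1/\hat P$ has summable Taylor coefficients.

Count the inhibitory mass by cohorts at the end of $W_m$, for $0\le m\le n$. Lemma 3.3 and (H1) give
$$b_I=\sum_{k\ge0}P_k^I\,\bar Y_{m-k}+o(\beta).$$
The term $k=0$ is exact. We have put $\bar Y_i=K\beta$ for all $i\le0$, at a cost $O(\beta e^{-cn_0})$. Subtracting the identity for $m=0$, we obtain
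$$\sum_{k=0}^{m-1}P_k^I(\bar Y_{m-k}-K\beta)=o(\beta)\qquad(1\le m\le n).$$
Inverting the convolution gives $\bar Y_m=K\beta+o(\beta)$, uniformly for $m\le n$.

Put $U_m=\bar X_m-1-K\beta$, with $U_m=\beta$ for all $m\le0$. For $m<n$, (H2) and (3.10) show that the early, middle and late parts of cohort $m$ have masses
$$1+K\beta+o(\beta),\qquad o(\beta),\qquad U_m+o(\beta).$$
Count the excitatory mass by cohorts, using (3.6) and Lemma 3.3:
$$b_E=q(1+K\beta)+\sum_{k\ge0}P_k^E\,U_{m-k}+o(\beta)\qquad(0\le m\le n).\tag{3.11}$$
The same subtraction and inversion give $U_n=\beta+o(\beta)$.

It remains to prove (3.9). The excitatory neurons that fire in $W_n$ after $s_{n-1}$ are early ones, apart from a mass $o(\beta)$. We have shown this for the initially active and the middle neurons. For the late ones it follows from Lemma 3.3 and $P_q^E=1$. Also $\Sigma(\beta)=o(\beta)$ by (3.6). This proves the first identity in (3.9), and (3.10) gives the second. ∎

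### 3.4 Sharpening of the volleys

We first show that inhibition cancels the leading edge of the volley.

**Lemma 3.6.** *Property (H3) holds for $n$.*

**Proof.** By (3.6) and Lemma 3.5, $X_n(s_{n-1})=O(\beta)\le1/4$.

On $[-\varepsilon,s_{n-2}]$, properties (H1) and (H3) for $n-1$ give $-O(\beta)\le A\le1/3$. In particular, all releases take place at $\xi\ge3/4$. The densities $\tilde\rho_E,\tilde\rho_I$ in the variable $\xi$ therefore solve the same heat equation, without source, in the region $A(s)<\xi<1/2$. Both vanish on the front, and $\tilde\rho_E\le\tilde\rho_I$ initially by (3.8).

The line $\xi=1/2$ is at a fixed distance from both the front and the release curve, and the elapsed time is at most $2\varepsilon$. On this line, (3.8) gives
$$\tilde\rho_E\le(C_0+o(1))\beta,\qquad\tilde\rho_I\ge(c_0K/2-o(1))\beta=(2C_0-o(1))\beta.$$
By the maximum principle, $\tilde\rho_E\le\tilde\rho_I$ throughout the region. Comparing fluxes, we get $0\le X_n'\le Y_n'$ on $[-\varepsilon,s_{n-2}]$.

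Finally, $Z_{n-1}'\le0$ on $[-\varepsilon,s_{n-3}]$. Hence $\mu\le1$ on $[nD-t_0,nD+s_{n-3}]$, with $t_0$ as in the proof of Lemma 3.4. By (1.4), (2.4) and (3.7), we have $|Z_n'|\le Y_n'=O(\beta)$ on $[-\varepsilon,s_{n-3}]$. ∎

**Lemma 3.7.** *Properties (H1), (H2) and (H4) hold for $n$.*

**Proof.** Write $r=r_{n-1}$, $\ell_i=\ell_{n-q,i}$ and $s_*=s_{n-q}$, and put
$$\xi_*=e^{s_*}+A(s_*)=1+O(\varepsilon).$$
By (H3) for $n-1$, an early neuron released at time $u\le s_*$ starts from
$$\xi_*+O(s_*-u)=\xi_*+o(\sqrt{s_*-u}).\tag{3.12}$$
Thus the early neurons have a common center, up to an error that is small compared with their own noise. Below, $\xi_s$ denotes the path of such a neuron, continued freely after its firing.

For $0\le i\le j$, put $\sigma_i=\sqrt{\ell_i/\beta}$. These numbers decrease with $i$, and $\sigma_0=o(\eta)$. On $J_{n-1}$ the front increases, with $A'\ge r/2$, from $1-\eta+O(\varepsilon)$ to $1+\eta+O(\varepsilon)$. We can therefore define $t_i^\pm\in J_{n-1}$ by $A(t_i^\pm)=\xi_*\pm\sigma_i$. Before $J_{n-1}$ the front is at most $1-\eta+O(\varepsilon)$. Hence, for $s\in[t_0^-,t_0^+]$,
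$$A(s)-A(u)\ge\tfrac12\min\{r(s-u),\eta\}\qquad(-\varepsilon\le u\le s).\tag{3.13}$$

*Step 1: young and old neurons.* Call an early neuron *$i$-old* if it is released before $s_*-\ell_i$, and *$i$-young* otherwise. By (H4) for $n-q$, the $i$-old neurons have mass at most $m_i\beta$.

By (H2), $|J_{n-q}|\le2\eta/r_{n-q}\le\ell_j$. So, throughout $J_{n-1}$, the time elapsed since the release of an $i$-young neuron is at most $2\ell_i$. By (3.12) and a Gaussian tail bound, it fires during $[t_i^-,t_i^+]$, except with probability $Ce^{-c/\beta}$.

We claim that an $i$-old neuron has fired by $s=t_i^-$ with probability at most $1/2+o(1)$. If it has fired, then (3.13) gives
$$\xi_s-A(s)\le Q:=\sup_{u\le s}\Big[\xi_s-\xi_u-\tfrac12\min\{r(s-u),\eta\}\Big].$$
By time reversal and the exponential law of the maximum of a Brownian motion with negative drift,
$$\mathbb P(Q>r^{-3/4})\le e^{-cr^{1/4}}+Ce^{-c/\beta^2}=o(1).$$
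The standard deviation of $\xi_s$ is at least $c\sqrt{\ell_i}\ge cr^{-1/2}$. So (3.12) gives $\mathbb P(\xi_s\le\xi_*+r^{-3/4})=1/2+o(1)$, and the claim follows.

Combining these facts with Lemma 3.5, we obtain
$$X_n(t_i^-)\le\big(1+m_i/2+o(1)\big)\beta=\big(2-3^{-i}+o(1)\big)\beta\le m_{i+1}\beta.\tag{3.14}$$

*Step 2: the interval $J_n$.* By (3.12), every early neuron has fired by $t_j^+$ with probability at least $1/2-o(1)$. Almost all the $j$-young ones have fired by then, so
$$\Sigma(t_j^+)\le\big(m_j/2+o(1)\big)\beta=\big(1-3^{-j}+o(1)\big)\beta.$$
By (3.9), $Z_n(t_j^+)>1+\eta$. On the other hand, (3.14) gives $Z_n\le2\beta$ up to time $t_j^-$. The first times $s_n,s_n'$ in (H2) therefore exist, and
$$J_n\subset[t_j^-,t_j^+]\subset J_{n-1}.$$
Apply (3.9) at both ends of $J_n$. Since $\Sigma$ is monotone,
$$\Sigma(s)=\beta+o(\beta)\qquad(s\in J_n).\tag{3.15}$$
Together with Lemma 3.5, this proves (H1).

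For $i<j$ and $L$ large, (3.3) gives
$$s_n-t_i^-\le t_i^+-t_i^-\le4\sigma_i/r\le\ell_{n,i+1}.$$
So (3.14) proves (H4) for the indices $1,\dots,j$. For the index $0$ it is trivial.

*Step 3: young neurons remain during $J_n$.* Fix $s\in J_n$. We claim that
$$\xi_*-A(s)\le o(\sqrt{s-s_*}).\tag{3.16}$$
Suppose that $d=\xi_*-A(s)>0$. By (3.12), each early neuron is active and above $\xi_*$ at time $s_*$ with probability at least $1/2-o(1)$. It then survives until $s$ unless its path drops by $d$, because $A\le A(s)$ up to time $s$. Its survival probability is therefore at least $c\min(1,d/\sqrt{s-s_*})$. The early neurons have mass $1+O(\beta)$, while $\Sigma(s)=O(\beta)$. This proves (3.16).

By (3.12) and (3.16), every early neuron has fired by $s$ with probability at least $\mathbb P(\xi_s\le A(s))\ge1/2-o(1)$. The $j$-old neurons thus contribute at most $(1-3^{-j}+o(1))\beta$ to $\Sigma(s)$. By (3.15), the $j$-young ones contribute at least $(3^{-j}-o(1))\beta$. Their total mass is at most $2$. Hence the $j$-young neurons whose probability of surviving until $s$ is at least $\beta^2$ have mass at least $\beta^2$.

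*Step 4: the two fluxes.* Let $H$ and $S$ be as in Lemma 3.2, for the interval $[-\varepsilon,s]$ measured in the clock $\theta$. By (3.13) and the first part of that lemma, $S\ge cr$.

The second part applies, with $\gamma=\beta^2$ and $T\le C\ell_j$, to the neurons found in Step 3. Its condition on the starting point follows from (3.12) and (3.16). Therefore
$$X_n'(s)\ge c_\beta S/\sqrt{\ell_j},$$
where $c_\beta>0$ is independent of $n$ and $L$.

The front decreases by only $O(\beta)$ in total, so (3.2) gives $H\ge1/2$ on the release curve. By Lemma 3.4 and the free Gaussian bound, $\tilde\rho_I=O(\beta)\le1/2$ throughout the window. The maximum principle gives $\tilde\rho_I\le H$ between the front and the release curve. Hence $Y_n'(s)\le CS$.

For $L$ large, we conclude from (3.3) with $i=j$ that
$$Z_n'(s)\ge\Big(\frac{c_\beta}{\sqrt{\ell_j}}-C\Big)S\ge c_\beta'\,\frac{r_{n-1}}{\sqrt{\ell_{n-q,j}}}\ge c_\beta'\,r_n^{1+\zeta}\ge r_n.$$
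This proves (H2). ∎

**Proof of Theorem 3.1.** By Lemmas 3.4, 3.6 and 3.7, $(H_n)$ holds for all $n>-n_0-q$. The nested intervals $J_n$ have a common point $s_\infty$. By (3.7) and (3.11), $0<b_I=O(\beta)$ and $b_E=q+O(\beta)$.

Divide each population by its mass. After $W_0$, this gives a solution of (1.1), (1.2), (3.1). By (H2),
$$N_E(nD+s_\infty)\ge b_E^{-1}\exp(Lz^n)\qquad(n\ge1).$$
Take $(q+2)D+s_\infty$ as the new origin of time. The state and the past rates at that time are admissible data. For $L$ large, the solution satisfies $N_E(nD)\ge\exp(z^n)=\exp(e^{\kappa'nD})$ for all $n\ge0$. Undoing the rescaling of the voltage multiplies $b_E$ and $b_I$ by $V_F-V_R$ and leaves the firing rates unchanged. ∎

**Remark 3.8.** Almost the whole excitatory population takes part in the synchronization. By (H2) and (H4), a fraction $1/q-O(\beta)$ of it fires in each period within an interval of doubly exponentially small length $\ell_{n,j}$. Meanwhile the average of $N_E$ over any interval of length $\tau_E$ is at most $1/\tau_E$.

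## 4 Conclusions and open problems

For constant diffusions and positive delays, a refractory period of fixed length allows at most doubly exponential growth of the firing rates (Theorem 2.2). The exponent in this bound is optimal when $\tau_E/D_E^E$ is an integer at least $4$ (Theorem 3.1). If the networks of Theorem 3.1 are given the law (1.3) instead, their steady states do not change, but every solution grows at most exponentially. These parameters differ from those simulated in [7]. The examples show that the bounded oscillations observed there, and the agreement between the two refractory laws, do not extend to all networks.

Several questions remain open. Our network depends on $\kappa'$, and we do not know whether a single solution attains the exponent $\kappa$. The construction uses an exact resonance, and the maximal growth for other ratios $\tau_E/D_E^E$, in particular irrational ones, is unknown. The proof needs inhibition in Lemma 3.6, and we do not know whether a purely excitatory network can grow doubly exponentially. Finally, we have not treated diffusion coefficients that depend on the firing rates.
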